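# PRIORS THAT ARE OPTIMAL UNDER EVERY OBSERVATION SCHEME

Claude

*Autonomous unpublished manuscript*

We ask whether one prior on a smooth density can give the optimal posterior rate however the sample is censored, grouped or contaminated before it is seen. For Besov densities of smoothness $s$ in dimension $d$ this is possible, up to logarithmic factors, if and only if $s\ge d/2$. A Dirichlet location-scale mixture of normals achieves it without knowledge of $s$, and for $s<d/2$ the same prior has the best exponent that any prior can guarantee. The upper bounds follow from a general theorem on Dirichlet mixtures that requires no computation of prior mass.

*AMS subject classifications.* 62G20, 62G07, 62C10, 62N01.

*Key words and phrases.* Posterior distribution, rate of convergence, Dirichlet mixture, censoring, adaptation, zonotope.

## 1. Introduction.

Let $Y_1,\dots,Y_n$ be a sample from a density $f$, and assume that $Y_i$ is seen only through a variable $X_i$ drawn from a Markov kernel $K(\cdot\,|Y_i)$. Censoring, grouping, measurement error and missingness are all of this form. Write $Kf$ for the density of $X_i$. A prior $\Pi$ on $f$ leads to the posterior

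$$\Pi(B\,|X_1,\dots,X_n)=\frac{\int_B\prod_{i=1}^n Kf(X_i)\,d\Pi(f)}{\int\prod_{i=1}^n Kf(X_i)\,d\Pi(f)},$$

with $0/0=0$. Our subject is the rate at which it concentrates near the true density $f_0$, measured by the Hellinger distance between $Kf$ and $Kf_0$.

Ghosal, Ghosh and van der Vaart (2000) showed that a prior spread evenly over the model gives the optimal rate, and they built such priors on nets. Evenness is relative to a metric, and the metric changes with $K$, so a net prior has to be rebuilt for each observation scheme. Yet an opinion about $f$ should not depend on how the data happen to be censored. In their censoring example the censoring distribution drops out of the posterior and need not even be known. This raises the question whether one prior can be evenly spread for all $K$ at once.

Earlier results proceed one type of scheme at a time. For direct observations, rates for normal mixtures at smooth densities were obtained by Ghosal and van der Vaart (2007), and adaptive rates by Kruijer, Rousseau and van der Vaart (2010) and Shen, Tokdar and Ghosal (2013). These priors have a common bandwidth; Canale and De Blasi (2017) obtain slower rates for location-scale mixtures. Convolutions are treated by Fourier methods in Gao and van der Vaart (2016), Donnet, Rivoirard, Rousseau and Scricciolo (2018) and Rousseau and Scricciolo (2024). In linear inverse problems the prior is diagonalized together with the operator, or is tied to it by a link condition; see Knapik, van der Vaart and van Zanten (2011), Ray (2013) and Gugushvili, van der Vaart and Yan (2020). On the negative side, Robins and Ritov (1997) showed that priors which ignore the observation scheme can fail for a real-valued functional; see also Ritov, Bickel, Gamst and Kleijn (2014).

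We answer the question for Besov classes, with no condition on $K$. A fixed Dirichlet mixture of normals attains, up to a factor $\sqrt{\log n}$, every polynomial rate between $n^{-1/4}$ and $n^{-1/2}$ that can be attained by an estimator designed for the given kernel and smoothness. For rates slower than $n^{-1/4}$, every prior chosen independently of $K$ can lose a power of $n$. We determine this power exactly, and the Dirichlet mixture loses no more. Analogous thresholds are known for minimum contrast estimators [Birgé and Massart (1993)] and for recovery from function values [Hinrichs, Novak and Vybíral (2008), Krieg and Ullrich (2021)].

The usual method constructs a finite mixture close to the truth from analytic properties of the kernel. For an arbitrary kernel no such properties are available. We show instead that the existence of a good estimator forces a good finite mixture to exist.

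Section 2 states the results. Section 3 derives the upper bound for Besov classes from the general theorem and gives examples. Section 4 proves the lower bound. Section 5 contains the approximation argument, and Section 6 proves the general theorem.

We write $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$, and $N(u,\mathscr P,h)$ for the number of balls of radius $u$ needed to cover $\mathscr P$. The letter $C$ and the symbols $\lesssim$, $\asymp$ involve constants that do not depend on $n$ or on resolution levels.

## 2. Main results.

The variables $Y_i$ take values in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $\mathscr T_j$ be the trigonometric polynomials of degree at most $2^j$ in each variable. For $1\le q\le\infty$ and $s>d/q$, put

$$\|f\|_{s,q}=\|f\|_q+\sup_{j\ge0}2^{js}\inf_{T\in\mathscr T_j}\|f-T\|_q,\qquad t=s/d .$$

This is a norm for the Besov space $B^s_{q,\infty}$, which is the Hölder space if $q=\infty$ and $s$ is not an integer. For $L\ge2$ let $\mathscr B(L)$ be the set of probability densities with $f\ge1/L$ and $\|f\|_{s,q}\le L$. It is uniformly bounded and equicontinuous.

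Let $K$ be any Markov kernel from $\mathbb T^d$ to any measurable space. Let $\mu$ be the law of $X$ when $Y$ is uniform, and under this joint law put $Kf(x)=\mathrm E(f(Y)|X=x)$, using a regular conditional distribution. Then $Kf$ is the $\mu$-density of $X$ when $Y$ has density $f$. The operator $K$ preserves upper and lower bounds and contracts the $L_1$- and $L_2$-norms.

Our benchmark is the existence of density estimators $\hat p_n$, which may depend on $K$, $s$ and $q$, such that

$$\sup_{f\in\mathscr B(2)}\mathrm E_f\,h(\hat p_n,Kf)=O\big(n^{-r/(2r+1)}\big).\tag{2.1}$$

This always holds with $r=t$, by Birgé (1983), because $\mathscr B(2)$ has $L_2$-entropy of order $u^{-1/t}$ [Edmunds and Triebel (1996)]. A kernel that destroys information typically allows a larger $r$.

Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density wrapped on the torus. The prior is the law of

$$f_F(y)=\int\phi_\sigma(y-z)\,dF(z,\sigma),\tag{2.2}$$

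where $F$ is a Dirichlet process on $\mathbb T^d\times(0,1]$. Its base measure has a Lebesgue density between two positive multiples of $\sigma^{c_0-1}$, for some $c_0>0$. The uniform distribution is allowed. Define

$$\beta=\begin{cases}\dfrac r{2r+1},& r>1/2,\\[2mm] \dfrac t{1+4t-2r},& t\le r\le1/2.\end{cases}\tag{2.3}$$

**THEOREM 2.1.** *Let $\Pi$ be the prior (2.2), and let $K$ be any kernel satisfying (2.1) for some $r\ge t$. Then for every $L$ there is an $M$ such that*

$$\sup_{f_0\in\mathscr B(L)}\mathrm E_{f_0}\Pi\big(h(Kf,Kf_0)>Mn^{-\beta}(\log n)^{\kappa}\,\big|X_1,\dots,X_n\big)\to0 .$$

*Here $\kappa=1/2$ if $r>1/2$, and $\kappa=(d+1)/2$ otherwise.*

The prior depends on none of $K$, $n$, $s$, $q$ and $L$. The exponent $\beta$ equals the benchmark $r/(2r+1)$ unless $t<r<1/2$. In that range it is strictly smaller, and no prior can guarantee more.

**THEOREM 2.2.** *Let $t<r<1/2$, and let $\Pi_n$ be any sequence of priors on the probability measures $G$ on $\mathbb T^d$. There are a kernel $K$ with countable range that satisfies (2.1), and a density $f_0\in\mathscr B(2)$, such that*

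$$\liminf_{n\to\infty}\mathrm E_{f_0}\Pi_n\big(h(KG,Kf_0)\le n^{-\beta}(\log n)^{-4}\,\big|X_1,\dots,X_n\big)=0 .$$

Together the theorems show that *a prior matching every rate (2.1) for every kernel, up to logarithmic factors, exists if and only if $s\ge d/2$.*

The priors in Theorem 2.2 may depend on $s$, $q$ and $r$. The loss comes from their independence of $K$: a net prior built for $K$ attains the rate in (2.1), by Lemma 3.1 below and Section 3 of Ghosal, Ghosh and van der Vaart (2000). The kernel in the proof is a censoring mechanism. Each observation amounts to a set containing $Y_i$, and the likelihood is proportional to the product of the probabilities of these sets.

Both theorems concern the law of the observations. Recovery of $f$ itself needs further assumptions, since $K$ need not be injective. We do not claim that the powers of $\log n$ are sharp.

Theorem 2.1 is a consequence of a result on general Dirichlet mixtures. Let $k_\theta(x)$ be a jointly measurable family of probability densities, and put $p_F=\int k_\theta\,dF(\theta)$. Let $\Pi$ be the Dirichlet process with base measure $\alpha=|\alpha|\bar\alpha$, where $\bar\alpha$ is a probability measure. The observations have density $p_0=p_{F_0}$. We assume that, for constants $b\ge1$ and $\rho\in[1/2,1)$ and every $n\ge2$, the parameter set has a countable measurable partition $\{U_i\}$ with

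$$\|k_\theta-k_{\theta'}\|_1\le n^{-2}\quad\text{for all }\theta,\theta'\in U_i\text{ and all }i,\tag{2.4}$$

$$\sum_i\bar\alpha(U_i)^\rho\le n^b,\tag{2.5}$$

$$\sum_{i:\,\bar\alpha(U_i)<n^{-b}}F_0(U_i)\le n^{-2}.\tag{2.6}$$

For a probability measure $F_*$, put

$$\mathscr N(F_*)=\big\{p_F:\ F\text{ a probability measure},\ \tfrac12F_*\le F\le\tfrac32F_*\big\}.$$

**THEOREM 2.3.** *Assume (2.4)–(2.6). Let $n\varepsilon_n^2\ge1$, and let $F_n\le2F_0$ be a probability measure with $h(p_{F_n},p_0)\le\varepsilon_n$ and*

$$\int_0^{\varepsilon_n}\sqrt{\log N(u,\mathscr N(F_n),h)}\,du\le\sqrt n\,\varepsilon_n^2 .\tag{2.7}$$

*There are $M$ and $n_0$, depending only on $|\alpha|$, $b$ and $\rho$, such that for $n\ge n_0$*

$$\mathrm E_{p_0}\Pi\big(h(p_F,p_0)>M\varepsilon_n\log n\,\big|X_1,\dots,X_n\big)\le4/n+3e^{-n\varepsilon_n^2}.$$

*If $n\varepsilon_n^2\ge n^c$ for some $c>0$, then $\log n$ may be replaced by $\sqrt{\log n}$, with $M$ and $n_0$ depending also on $c$.*

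Conditions (2.4)–(2.6) affect only the constants. They hold, for instance, if $\theta$ ranges over a cube, $\theta\mapsto k_\theta$ is Hölder continuous in $L_1$, and $\bar\alpha$ has a density bounded below. They remain true when the observations are passed through a further kernel, because kernels contract $L_1$-distances.

The rate is set by (2.7), in which one usually takes $F_n=F_0$. This condition does not involve the prior. It involves only mixing distributions within a bounded factor of the true one, so the full model may have infinite entropy, as the model (2.2) does under direct observation.

**COROLLARY 2.4.** *Assume (2.4)–(2.6) and let $r>1/2$. If some estimators have Hellinger risk $O(n^{-r/(2r+1)})$ uniformly over $\mathscr N(F_0)$, then the posterior converges at $p_0$ at the rate $n^{-r/(2r+1)}\sqrt{\log n}$.*

In this range the Dirichlet posterior therefore does about as well as a statistician who is told $F_0$ up to a bounded factor. By Theorem 2.2 and Lemma 3.2, the corollary fails for every $r<1/2$.

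## 3. Normal mixtures and Besov classes.

We first convert a risk bound into an entropy bound. The argument is standard; compare Birgé (1983) and Yang and Barron (1999).

**LEMMA 3.1.** *Let $\mathscr P$ be a set of densities whose ratios are uniformly bounded. If some estimators have Hellinger risk $O(n^{-r/(2r+1)})$ uniformly over $\mathscr P$, then $\log N(u,\mathscr P,h)\lesssim u^{-1/r}$.*

PROOF. Let $u\le2$, and take $D$ points of $\mathscr P$, more than $u$ apart, in a ball of radius $2u$. Their Kullback–Leibler divergences are $O(u^2)$, as the ratios are bounded. For some $n\lesssim u^{-2-1/r}$ the risk is at most $u/8$. The point nearest to the estimator is then the true one with probability at least $3/4$. Fano's inequality gives $\frac34\log D\le Cnu^2+\log2\lesssim u^{-1/r}$. Hence $\log N(u,\mathscr P,h)\le\log N(2u,\mathscr P,h)+Cu^{-1/r}$. Iterate until the radius exceeds $\sqrt2$. □

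For $r>1/2$ this entropy bound gives (2.7) with $\varepsilon_n$ a multiple of $n^{-r/(2r+1)}$. So Corollary 2.4 follows from Theorem 2.3.

Next we write a positive Besov density as an exact normal mixture. We use the following consequence of Jackson's theorem. Let $\nu>s$ be an integer. If $\|f_j\|_q\le2^{-js}$ and all derivatives of $f_j$ of order $\nu$ have $L_q$-norm at most $2^{j(\nu-s)}$, then

$$\Big\|\sum_{j\ge0}f_j\Big\|_{s,q}\lesssim1.\tag{3.1}$$

Indeed, the distance from $f_j$ to $\mathscr T_l$ is $\lesssim2^{-js}\min(1,2^{(j-l)\nu})$, and these numbers sum to $O(2^{-ls})$. Put $\sigma_j=2^{-j}$.

**LEMMA 3.2.** *There is a constant $C$ such that every $f\in\mathscr B(L)$ can be written as*

$$f=\sum_{j\ge0}\phi_{\sigma_j}*g_j,\qquad g_j\ge0,\qquad\|g_j\|_q\le C2^{-js}.$$

*Conversely, every such sum has $\|f\|_{s,q}\lesssim C$.*

PROOF. The converse follows from (3.1). For the direct part, regard all functions as periodic functions on $\mathbb R^d$, and put $\delta=s-d/q>0$. Let $T_j\in\mathscr T_j$ be a best $L_q$-approximation to $f$, and let $D_j=T_j-T_{j-1}$. Then $\|D_j\|_q\lesssim2^{-js}$, and $\|D_j\|_\infty\lesssim2^{-j\delta}$ by Nikol'skii's inequality.

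Let $\Psi$ be a real Schwartz function whose Fourier transform equals $\exp(2\pi^2|\xi|^2)$ on $[-1,1]^d$, and put $\Psi_j(y)=2^{jd}\Psi(2^jy)$. On $\mathscr T_j$, convolution with $\Psi_j$ inverts convolution with $\phi_{\sigma_j}$. With $u_j=\Psi_j*D_j$ and $v_j=\Psi_j*T_j$ we obtain, for every $j_0$,

$$f=\phi_{\sigma_{j_0}}*v_{j_0}+\sum_{j>j_0}\phi_{\sigma_j}*u_j .$$

Since $\int\Psi=1$ and $\mathscr B(L)$ is equicontinuous, $\|v_j-f\|_\infty\to0$ uniformly over $\mathscr B(L)$.

It remains to make the terms nonnegative. We have $\phi_{\sigma_{j-1}}=\phi_{\sigma_j}*\psi_j$, where $\psi_j$ is the $N(0,3\sigma_j^2I)$ density. Fix $\lambda\in(1,2^\delta)$, and choose $R\ge1$ such that $\psi_j$ gives mass at least $1/\lambda$ to the ball of radius $R\sigma_j$. Define

$$m_j(y)=\sum_{i\ge j}\lambda^{i-j+1}\sup_{|z|\le2R\sigma_j}|u_i(y+z)| .$$

If $|y'-y|\le R\sigma_j$, then $m_j(y')\ge\lambda\big(|u_j(y)|+m_{j+1}(y)\big)$. Hence

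$$\psi_j*m_j\ge|u_j|+m_{j+1}.\tag{3.2}$$

Also $\|m_j\|_\infty\lesssim2^{-j\delta}$, since $\lambda<2^\delta$. For $q<\infty$, Jensen's inequality gives $|u_i|^q\lesssim|\Psi_i|*|D_i|^q$, and the function $\sup_{|z|\le2R\sigma_j}|\Psi_i(\cdot+z)|$ has integral $O(2^{(i-j)d})$. Therefore, for every $q$,

$$\|m_j\|_q\lesssim\sum_{i\ge j}\lambda^{i-j}2^{(i-j)d/q}2^{-is}\lesssim2^{-js}.$$

Choose $j_0$, the same for all $f\in\mathscr B(L)$, such that $g_{j_0}=v_{j_0}-m_{j_0+1}$ is nonnegative. Put $g_j=0$ for $j<j_0$, and $g_j=u_j+\psi_j*m_j-m_{j+1}$ for $j>j_0$. These functions are nonnegative by (3.2) and have the required norms. The terms containing the $m_j$ cancel in $\sum_j\phi_{\sigma_j}*g_j$. □

PROOF OF THEOREM 2.1. We apply Theorem 2.3 with $k_{z,\sigma}=K\phi_\sigma(\cdot-z)$. Let $F_0=\sum_jg_j(z)\,dz\otimes\delta_{\sigma_j}$ be the mixing distribution that Lemma 3.2 gives for $f_0$. All constants below are uniform over $f_0\in\mathscr B(L)$.

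Cut the layer $2^{-j-1}<\sigma\le2^{-j}$ into boxes whose sides are small multiples of $2^{-j}n^{-2}$. Then (2.4) holds for the normal densities, and hence for their images under $K$. The layer has of the order $2^{jd}n^{2d+2}$ boxes, each with base measure of the order $2^{-j(c_0+d)}n^{-2d-2}$. This gives (2.5) for $\rho>d/(c_0+d)$ and large $b$. The layers beyond the $j$th have $F_0$-mass $O(2^{-js})$. Taking $j$ a multiple of $\log n$ gives (2.6), after increasing $b$.

For every $L'$ the map $f\mapsto1+(f-1)/(2L')$ sends $\mathscr B(L')$ into $\mathscr B(2)$. On the images of both classes under $K$, the Hellinger and $L_2(\mu)$-distances are equivalent. So (2.1) and Lemma 3.1 imply

$$\log N(u,K\mathscr B(L'),h)\lesssim u^{-1/r}.\tag{3.3}$$

If $\frac12F_0\le F\le\frac32F_0$, then $f_F\ge f_0/2$, and $\|f_F\|_{s,q}$ is bounded by the converse part of Lemma 3.2. Thus $\mathscr N(F_0)\subset K\mathscr B(L')$ for some $L'$. For $r>1/2$, condition (2.7) therefore holds with $F_n=F_0$ and $\varepsilon_n$ a multiple of $n^{-\beta}$. This proves the first case.

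Now let $t\le r\le1/2$, which forces $q>2$. Choose $J$ such that $D=2^{Jd}\asymp n^{1/(1+4t-2r)}$, and let $F_n$ be $F_0$ conditioned on $\sigma\ge2^{-J}$. For large $n$ we have $F_n\le2F_0$ and

$$h(p_{F_n},p_0)\lesssim\|f_{F_n}-f_0\|_2\lesssim D^{-t}\asymp n^{-\beta}.$$

Since $\|\phi_{\sigma_j}*g_j\|_\infty\lesssim2^{jd/q}\|g_j\|_q$, the densities $f_{F_n}$ converge uniformly to $f_0$. Hence again $\mathscr N(F_n)\subset K\mathscr B(L')$ for some $L'$.

For $F\le\frac32F_n$, the Fourier coefficient of $f_F$ at $\xi\in\mathbb Z^d$ is at most $\exp(-2\pi^24^{-J}|\xi|^2)$ in absolute value. So for $u\le1$, $f_F$ is within $L_2$-distance $u$ of a fixed space of dimension $O(D\log^{d/2}(D/u))$. Together with (3.3), this gives

$$\log N(u,\mathscr N(F_n),h)\lesssim\min\big(u^{-1/r},\,D\log^{2d}(D/u)\big).$$

Split the entropy integral at $u=D^{-r}$. It is then bounded by a multiple of

$$D^{1/2-r}(\log n)^d\asymp\sqrt n\,n^{-2\beta}(\log n)^d .$$

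Thus (2.7) holds with $\varepsilon_n$ a multiple of $n^{-\beta}(\log n)^{d/2}$. □

The benchmark can often be verified by linear approximation.

**LEMMA 3.3.** *Suppose that for every $J\ge1$ the set $K\mathscr B(2)$ lies within $L_2(\mu)$-distance $O(J^{-r})$ of a linear space of dimension $O(J)$. Then (2.1) holds.*

PROOF. The densities are bounded, so the orthogonal series estimator on that space has mean squared error $O(J/n+J^{-2r})$. Projection onto the closed convex set of probability densities in $L_2(\mu)$ does not increase the error. Since $Kf\ge1/2$, the squared Hellinger error is at most twice the squared $L_2$-error. Take $J\asymp n^{1/(2r+1)}$. □

The same prior serves in each of the following examples.

EXAMPLE 3.1 (Direct observations). Here $r=t$ and $\beta=s/(2s+d)$. The location-scale mixture (2.2) attains this exponent on all the classes $\mathscr B(L)$, including the spatially inhomogeneous ones with $q<2$.

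EXAMPLE 3.2 (Measurement error). Let $X=Y+Z$, where $Z$ is independent of $Y$ and its law has Fourier coefficients $O(|\xi|^{-\gamma})$. For $q\ge2$, Lemma 3.3 applies to the spaces $\mathscr T_j$ with $r=(s+\gamma)/d$. If $s+\gamma>d/2$, the rate is $n^{-(s+\gamma)/(2s+2\gamma+d)}\sqrt{\log n}$.

EXAMPLE 3.3 (Current status data). Let $d=1$ and $q=\infty$, identify the circle with $[0,1)$, and let $X=(1\{Y\le T\},T)$ for an independent time $T$. Suppose that $T$ lies in a compact subset of $(0,1)$ that can be covered by $O(\eta^{-\gamma})$ intervals of length $\eta$, where $0<\gamma\le1$. On each interval the distribution function of $Y$ is within $O(\eta^{s+1})$ of a polynomial of fixed degree. Hence $r=(s+1)/\gamma$, and the rate is $n^{-(s+1)/(2s+2+\gamma)}\sqrt{\log n}$. The posterior adapts both to the smoothness and to the dimension of the set of inspection times.

## 4. Censoring of rough densities.

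The kernel for Theorem 2.2 makes two kinds of report. One reveals a single, randomly chosen, high-frequency functional of the law of $Y$. A prior that does not know this functional can match its value at small cost only by using spiky distributions. The other kind of report detects spikes, but says little about densities in $\mathscr B(2)$. To quantify this we need an inequality of a known type [compare Johnson and Schechtman (1989)].

**LEMMA 4.1.** *Let $m\ge2$ be an integer, and let $x_i$ be independent Bernoulli variables with mean $1/m$. Every finite vector $\Delta$ can be written as $\Delta'+\Delta''$ with*

$$\|\Delta'\|_1+\sqrt m\,\|\Delta''\|_2\le Cm\,\mathrm E\Big|\sum_i\Delta_ix_i\Big|,$$

*where $C$ is universal.*

PROOF. Let $x'$ be an independent copy of $x$. The variables $x_i-x_i'$ are symmetric, and are nonzero with probability at least $1/m$. Symmetrization and Khintchine's inequality therefore give $\mathrm E|\sum\Delta_ix_i|\gtrsim\mathrm E(\sum\Delta_i^2x_i)^{1/2}$.

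Order the $|\Delta_i|$ decreasingly, and cut them into blocks of length $m$, adding zeros if necessary. Let $e_1,e_2,\dots$ be the block averages. A given $x_i$ is the only nonzero variable in its block with probability at least $1/(3m)$. So the square root of the sum of $\Delta_i^2x_i$ over block $j$ has mean at least $e_j/3$. Jensen's inequality gives $\mathrm E(\sum\Delta_i^2x_i)^{1/2}\ge(\sum e_j^2)^{1/2}/3$.

Let $\Delta'$ be the first block. Then $\|\Delta'\|_1=me_1$. Every entry of block $j+1$ is at most $e_j$ in absolute value, so $\|\Delta''\|_2^2\le m\sum e_j^2$. □

PROOF OF THEOREM 2.2. *The kernel.* For $l\ge1$, divide the torus into $D_l=2^{ld}$ equal cubes $I_{l,i}$. Put

$$m_l=\lceil D_l^{1-2(r-t)}\rceil,\qquad\pi_l=\frac1{2l(l+1)} .$$

Let $u_l$ be a function with a constant value $u_{l,i}\in\{-1,1\}$ on each cube. The kernel $K$ selects one of the following mechanisms, each with probability $\pi_l$, and reports its name and its output.

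- Mechanism $A_l$ outputs $x\in\{0,1\}^{D_l}$. The coordinate of the cube containing $Y$ is 1, and the others are independent Bernoulli variables with mean $1/m_l$.
- Mechanism $B_l$ outputs $u_l(Y)$.

If $Y$ has law $G$, the output of $A_l$ has density $m_l\sum_iG(I_{l,i})x_i$ relative to the product Bernoulli law.

*The benchmark.* We verify (2.1) for every choice of signs. Let $\int g=0$ and $\Delta_i=\int_{I_{l,i}}g$. Under the product Bernoulli law, given $|x|=\sum x_i$, the sum $\sum\Delta_ix_i$ arises from sampling without replacement. Its conditional second moment is at most $|x|\,\|\Delta\|_2^2/D_l$. With the conventions of Section 2 applied to the kernel $A_l$, it follows that

$$\|A_lg\|_2^2=m_lD_l\,\mathrm E\frac{(\sum\Delta_ix_i)^2}{|x|}\le m_l\|\Delta\|_2^2\le\frac{m_l}{D_l}\|g\|_2^2 .\tag{4.1}$$

For $f\in\mathscr B(2)$, let $g$ be $f$ minus its orthogonal projection on $\mathscr T_j$. Since $q>1/t>2$, we have $\|g\|_2\le2D_j^{-t}$. Consider the space spanned by $K\mathscr T_j$, the ranges of the $A_l$ with $l\le j$, and the ranges of the $B_l$ with $l\le D_j$. Its dimension is $O(D_j)$. Its squared distance to $Kf$ is at most

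$$\sum_{l>j}\pi_l\frac{m_l}{D_l}\|g\|_2^2+\sum_{l>D_j}\pi_l\|g\|_2^2\lesssim D_j^{-2r}+D_j^{-1}\lesssim D_j^{-2r}.$$

Lemma 3.3 gives (2.1).

*The true density.* Let $\psi$ be a smooth probability density supported inside the unit cube. Let $\psi_{l,i}$ be its copy on $I_{l,i}$, scaled to have integral $1/D_l$. With $\bar u_l=\int u_l$, put

$$g_l=a_l\Big(\sum_iu_{l,i}\psi_{l,i}-\bar u_l\Big),\qquad a_l=\delta D_l^{-t},\qquad f_0=1+\sum_{l\ge1}g_l .$$

By (3.1) we can fix $\delta>0$ so that, for all signs, $f_0\in\mathscr B(2)$ and $\sum\|g_l\|_\infty\le1/2$. Note that $\int u_lg_l=a_l(1-\bar u_l^2)$.

*Failure of the posterior.* Let the signs be independent and uniform. Fix a large $l$, and omit it from $a_l,m_l,u_l,g_l$. Put $n=\lfloor m/a^2\rfloor$. Then $n\asymp D_l^{1+4t-2r}$, $a\asymp n^{-\beta}$ and $l\asymp\log n$. Let $G_0$ and $G_1$ have densities $f_0$ and $f_1=f_0-g$. The measure $G_1$ does not depend on $u$. Writing $Gu=\int u\,dG$, define

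$$V=\{G:h(KG,KG_0)\le a/l^3\},$$

$$S=\{G:\|A_lG-A_lG_1\|_1\le9a/l\},\qquad W=\{G:|Gu-G_1u|\ge a/2\}.$$

We may assume that $|\bar u|\le1/4$, since this event has probability tending to one.

If $G\in V$, then $\|KG-KG_0\|_1\le2a/l^3$. Hence $\|A_lG-A_lG_0\|_1$ and $|Gu-G_0u|$ are both at most $8a/l$. By (4.1), $\|A_lg\|_1\le a/l$ for large $l$. Also $G_0u-G_1u\in[15a/16,a]$. It follows that $V\subset S\cap W$, and that $|Gu-G_0u|\le2a$ on $V\cup W^c$.

Condition on the signs at all other levels. Then $S$ is a fixed set. For fixed $G\in S$, apply Lemma 4.1 to $\Delta_i=(G-G_1)(I_{l,i})$. This gives $\|\Delta'\|_1+\sqrt m\|\Delta''\|_2\le Ca/l$. By Hoeffding's inequality for the signs $u$, for large $l$,

$$\Pr(G\in W)\le2\exp\Big(-\frac{a^2}{32\|\Delta''\|_2^2}\Big)\le e^{-lm}.\tag{4.2}$$

Write the likelihood as $\Lambda'(G)\Lambda''(G)$, where $\Lambda''$ collects the reports of type $B_l$. If $\int_S\Lambda'\,d\Pi_n=0$, then $V$ has posterior mass zero, and we put $\Pi'=0$. Otherwise let $\Pi'$ be the probability measure on $S$ proportional to $\Lambda'\,d\Pi_n$.

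If the data came from $Kf_1$, then $\Pi'$ would be independent of $u$, and (4.2) would give $\mathrm E\,\Pi'(W)\le e^{-lm}$. The likelihood ratio of the actual law to this law has second moment at most $(1+2\|g\|_2^2)^n\le e^{Cm}$. By the Cauchy–Schwarz inequality, under the actual law

$$\mathrm E\,\Pi'(W)\le e^{(C-l)m/2}.$$

Thus $\Pi'(W)\le e^{-lm/4}$ with probability tending to one.

Up to a constant, $\log\Lambda''(G)=n_+\log(1+z)+n_-\log(1-z)$, where $z=Gu$ and $n_\pm$ count the two outputs of $B_l$. We have $|G_0u|\le3/4$. At $z=G_0u$ the derivative has mean zero and variance $O(n)$, and nearby the second derivative is $O(n)$. Since $na^2\le m\to\infty$, with probability tending to one

$$\big|\log\Lambda''(G)-\log\Lambda''(G_0)\big|\le Cm\quad\text{for all }G\in V\cup W^c .$$

Comparing $V$ with $S\setminus W$, we obtain

$$\Pi_n(V|X_1,\dots,X_n)\le e^{2Cm}\frac{\Pi'(W)}{1-\Pi'(W)}\to0$$

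in probability as $l\to\infty$, jointly in the signs and the data. Along a subsequence, the conditional expectation of the left side given the signs therefore tends to zero for almost all signs. Fix such signs. Since $n^{-\beta}(\log n)^{-4}\le a/l^3$ eventually, the theorem follows. □

## 5. Existence of sparse approximations.

For vectors $a_1,\dots,a_m$ in a Hilbert space, the set $Z=\{\sum x_ia_i:|x_i|\le1\}$ is called a zonotope. We show that if $Z$ has small entropy, then $\sum a_i$ is close to a positive combination of few of the $a_i$.

The proof uses a regularized form of the change of density of Lewis (1978). That device was applied to zonoids by Bourgain, Lindenstrauss and Milman (1989), and the regularization resembles the leverage scores of Bach (2017). The second step is a rounding argument from discrepancy theory, in the manner of Lovász, Spencer and Vesztergombi (1986) and Reis and Rothvoss (2022). Siegel and Xu (2022) bound the error of signed sparse approximation by the entropy of the convex hull of a whole dictionary. We need positive coefficients, and only the entropy of $Z$ is available.

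**THEOREM 5.1.** *Let $n\varepsilon^2\ge1$ and*

$$\int_0^\varepsilon\sqrt{\log N(u,Z,\|\cdot\|)}\,du\le\sqrt n\,\varepsilon^2 .$$

*For any real numbers $\pi_i$ there are $c_i\ge0$, at most $Cn\varepsilon^2$ of them nonzero, such that*

$$\sum_ic_i\pi_i=\sum_i\pi_i,\qquad\Big\|\sum_i(c_i-1)a_i\Big\|\le C\varepsilon .$$

*The constant $C$ is universal.*

PROOF. We work in the span of the $a_i$. We first find an orthogonal projection $P$ such that

$$\operatorname{rank}P\le Cn\varepsilon^2,\qquad\sum_i\|a_i-Pa_i\|\le C\sqrt n\,\varepsilon^2 .\tag{5.1}$$

For this purpose zero vectors may be discarded. Minimize over $w\in(0,\infty)^m$ the function

$$\log\det S+\sum_iw_i,\qquad S=I+n\sum_i\frac{a_ia_i^T}{w_i}.$$

A minimum exists, because $\det S\ge1+n\|a_i\|^2/w_i$ for every $i$. At the minimum, differentiation gives $w_i=\sqrt n\,\|Ta_i\|$, where $T=S^{-1/2}$. Hence

$$D:=\sum_iw_i=n\sum_i\frac{a_i^TS^{-1}a_i}{w_i}=\operatorname{tr}(I-S^{-1}).$$

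For a unit vector $v$, the Cauchy–Schwarz inequality gives

$$\sum_i|\langle Ta_i,v\rangle|\le\sqrt D\,\Big(\frac{v^TT(S-I)Tv}n\Big)^{1/2}\le\sqrt{D/n}=:R .$$

So $TZ$ lies in the ball of radius $R$. Since $T$ is a contraction, the covering numbers of $TZ$ are at most those of $Z$. For a standard normal vector $\xi$, Dudley's entropy bound [van der Vaart and Wellner (1996), Corollary 2.2.8] yields

$$\sqrt{\frac2\pi}\,\frac D{\sqrt n}=\sum_i\mathrm E|\langle Ta_i,\xi\rangle|=\mathrm E\sup_{z\in TZ}\langle z,\xi\rangle\le C\int_0^R\sqrt{\log N(u,Z,\|\cdot\|)}\,du .$$

If $R\le\varepsilon$, then $D\le n\varepsilon^2$. Otherwise, as the integrand decreases, the integral is at most $(R/\varepsilon)\sqrt n\varepsilon^2=\varepsilon\sqrt D$. In both cases $D\le Cn\varepsilon^2$.

Let $P$ project on the eigenvectors of $S$ with eigenvalue at least 2. Then $\operatorname{rank}P\le2D$ and $\|a_i-Pa_i\|\le\sqrt2\,\|Ta_i\|=w_i\sqrt{2/n}$. This proves (5.1).

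Now restore the zero vectors, and put $v_i=a_i-Pa_i$ and $V=\sum\|v_i\|$. Starting from $c_i=1$, we reduce the support of $c$ while preserving

$$\sum_ic_iPa_i,\qquad\sum_ic_i\pi_i,\qquad\sum_ic_i\|v_i\|=V.\tag{5.2}$$

These are at most $k$ linear constraints, for an integer $k\asymp n\varepsilon^2$.

Suppose that $c$ has $N\ge16k$ nonzero entries. Among them, let $J$ be the set of indices with $c_i\|v_i\|\le2V/N$. It has at least $N/2$ elements. The map $Bx=\sum_{i\in J}x_ic_iv_i$ on $\mathbb R^J$ has squared Hilbert–Schmidt norm at most $2V^2/N$. So at most $N/8$ of its singular values exceed $4V/N$.

Let $E$ be the space of those $x\in\mathbb R^J$ that are orthogonal to the corresponding singular vectors, and for which replacing $c_i$ by $c_i(1+x_i)$ for $i\in J$ preserves (5.2). Then $\dim E\ge N/2-N/8-k\ge N/4$. An extreme point $x$ of $E\cap[-1,1]^J$ has at least $\dim E$ coordinates equal to $\pm1$. After a change of sign, at least $N/8$ of them equal $-1$.

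The replacement keeps $c$ nonnegative and leaves at most $7N/8$ nonzero entries. It changes $\sum c_ia_i$ by $Bx$, which has norm at most $4V/\sqrt N$. Repeat until fewer than $16k$ nonzero entries remain. The error bounds are dominated by a geometric series, so the total error is at most $CV/\sqrt k\le C\varepsilon$. □

## 6. Proof of Theorem 2.3.

Write $\varepsilon=\varepsilon_n$. We may assume that $\varepsilon\le2$ and that $n$ is large. Constants depend only on the quantities named in the theorem. Let $I$ be the finite set of indices with $\bar\alpha(U_i)\ge n^{-b}$.

**LEMMA 6.1.** *There are $N\le Cn\varepsilon^2$ indices $i_1,\dots,i_N\in I$ and a probability vector $w$ such that*

$$h\Big(\sum_{l\le N}w_lk_{\theta_l},\,p_0\Big)\le C\varepsilon\quad\text{whenever }\theta_l\in U_{i_l}\text{ for all }l .$$

PROOF. Put $p_*=p_{F_n}$. For $i\in I$ let

$$\pi_i=F_n(U_i),\qquad p_i=\int_{U_i}k_\theta\,dF_n,\qquad a_i=p_i/p_*-\pi_i\in L_2(P_*).$$

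For $|x_i|\le1$, the function $1+\frac14\sum x_i(1_{U_i}-\pi_i)$ is the $F_n$-density of a probability measure $F$ between $\frac12F_n$ and $\frac32F_n$. It satisfies $p_F/p_*=1+\frac14\sum x_ia_i$. On $\mathscr N(F_n)$ we have $\|(p-p')/p_*\|_{L_2(P_*)}\le\sqrt6\,h(p,p')$. Hence the zonotope of the $a_i$ satisfies $N(20u,Z,\|\cdot\|)\le N(u,\mathscr N(F_n),h)$. By (2.7), Theorem 5.1 applies with $20\varepsilon$ in place of $\varepsilon$.

For the resulting coefficients, $\tilde p=p_*+\sum_{i\in I}(c_i-1)p_i$ is a probability density, and

$$h(\tilde p,p_*)\le\|\tilde p/p_*-1\|_{L_2(P_*)}\le C\varepsilon .$$

By (2.6), $\sum c_i\pi_i=\sum\pi_i\ge1-2n^{-2}$. Let $w$ consist of the nonzero numbers $c_i\pi_i$, normalized to sum to one. By (2.4), $\|\sum w_lk_{\theta_l}-\tilde p\|_1\le5n^{-2}$. The lemma follows from $h^2\le\|\cdot\|_1$ and $h(p_*,p_0)\le\varepsilon$. □

We use the representation of Sethuraman (1994):

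$$F=\sum_{l\ge1}W_l\delta_{\theta_l},\qquad W_l=V_lR_{l-1},\qquad R_l=\prod_{j\le l}(1-V_j),$$

with independent $\theta_l\sim\bar\alpha$ and $V_l\sim\mathrm{Beta}(1,|\alpha|)$. We regard $\Pi$ as the law of these variables.

Lemma 6.1 gives no control of Kullback–Leibler divergences. In the next lemma, observations that the finite mixture explains badly are assigned to new atoms instead.

**LEMMA 6.2.** *For $y=C_1n\varepsilon^2\log n$, with $C_1\ge1$ sufficiently large,*

$$P_0^n\Big(\int\prod_{j=1}^n\frac{p_F}{p_0}(X_j)\,d\Pi(F)<e^{-y}\Big)\le4/n+e^{-n\varepsilon^2}.$$

PROOF. The function $p_1=\sum_{i\in I}F_0(U_i)\bar\alpha(U_i)^{-1}\int_{U_i}k_\theta\,d\bar\alpha$ satisfies $p_1\le n^bp_{\bar\alpha}$. By (2.4) and (2.6), $\|p_1-p_0\|_1\le2n^{-2}$, so that $P_0(p_0>2p_1)\le4n^{-2}$. Outside an event of probability at most $4/n$ we therefore have

$$p_0(X_j)\le2n^bp_{\bar\alpha}(X_j),\qquad j=1,\dots,n.\tag{6.1}$$

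With $N$ and $w$ as in Lemma 6.1, write $F=\sum_{l\le N}W_l\delta_{\theta_l}+R_NF'$. The measure $F'$ has law $\Pi$ and is independent of the first $N$ atoms and weights. The vector $(W_1,\dots,W_N)$ has density at least $|\alpha|^NR_N^{|\alpha|}$ on the simplex. Consider the event that, for all $l\le N$,

$$\theta_l\in U_{i_l},\qquad0\le W_l-(1-2/n)w_l\le1/(nN).$$

On this event $R_N\ge1/n$. Its probability is at least

$$\big(|\alpha|n^{-b-1}/N\big)^Nn^{-|\alpha|}\ge\exp(-Cn\varepsilon^2\log n).$$

On it we also have $p_F\ge(1-2/n)g+p_{F'}/n$, where $g=\sum w_lk_{\theta_l}$. Let $\nu$ be the conditional law of $g$. Then $h(g,p_0)\le\eta:=C\varepsilon$, where we take $C\ge1$.

By the urn scheme of Blackwell and MacQueen (1973), each of $n$ successive draws from $F'$ has conditional law at least $\alpha/(|\alpha|+n)$ given the earlier ones. Hence, for every $O\subset\{1,\dots,n\}$,

$$\int\prod_{j\in O}p_{F'}(X_j)\,d\Pi(F')\ge\prod_{j\in O}\frac{|\alpha|}{|\alpha|+n}\,p_{\bar\alpha}(X_j).$$

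Given $g$, apply this to the observations in $B=\{p_0>4g\}$, and use $(1-2/n)g$ for the others. Put $\ell=(b+3)\log n$, and let $\xi_g=e^{-\ell}$ on $B$ and $\xi_g=g/p_0$ off $B$. Under (6.1) we obtain

$$\int\prod_j\frac{p_F}{p_0}(X_j)\,d\Pi(F)\ge e^{-Cn\varepsilon^2\log n}\int\prod_j\xi_g(X_j)\,d\nu(g).\tag{6.2}$$

Let $z=\sqrt{g/p_0}$. Since $z<1/2$ on $B$, we have $P_0(B)\le4\eta^2$. The identity $1/z-1=(1-z)+(1-z)^2/z$ gives

$$\int_{B^c}(1/z-1)\,dP_0\le\int(1-z)\,dP_0+2\eta^2\le\tfrac52\eta^2 .$$

By concavity, $z^{-2/\ell}-1\le(2/\ell)(1/z-1)$. Hence

$$\int\xi_g^{-1/\ell}\,dP_0\le1+4(e-1)\eta^2+\tfrac52\eta^2\le e^{10\eta^2}.$$

By Jensen's inequality, the moment of order $-1/\ell$ of the last integral in (6.2) is at most $e^{10n\eta^2}$. By Markov's inequality, that integral is below $e^{-11\ell n\eta^2}$ with probability at most $e^{-n\eta^2}$. □

It remains to bound the numerator of the posterior. We combine the truncation of Shen, Tokdar and Ghosal (2013) with a summation of powers of prior probabilities, as in Walker, Lijoi and Prünster (2007) and Ghosal and van der Vaart (2007).

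PROOF OF THEOREM 2.3. The variables $-\log(1-V_l)$ are exponential with rate $|\alpha|$. Hence

$$\Pi(R_H>1/n)\le\big(e|\alpha|\log n/H\big)^H .$$

This is at most $e^{-2y}$ for $H=\lceil C_2n\varepsilon^2\log n\rceil$ and large $C_2$. If $n\varepsilon^2\ge n^c$, the same is true for $H=\lceil C_2n\varepsilon^2\rceil$. Let $\Omega$ be the event that the integral in Lemma 6.2 is at least $e^{-y}$. By Fubini's theorem,

$$\mathrm E\,1_\Omega\,\Pi(R_H>1/n\,|X_1,\dots,X_n)\le e^{-y}.\tag{6.3}$$

Partition the set $\{R_H\le1/n\}$ into cells by specifying, for each $l\le H$, the set $U_i$ that contains $\theta_l$ and the integer part of $nHW_l$. The densities $p_F$ in one cell are within $L_1$-distance $4/n$ of each other. By (2.5), the cells $A$ satisfy

$$\sum_A\Pi(A)^\rho\le\big((nH+1)n^b\big)^H\le e^{CH\log n}.$$

Let $\zeta\ge4/\sqrt n$, and suppose that a cell $A$ contains a density at Hellinger distance more than $\zeta$ from $p_0$. Then every mixture $\bar p$ of densities in $A$ has $h(\bar p,p_0)\ge\zeta/2$, and so $\int\sqrt{\bar pp_0}\le1-\zeta^2/8$.

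Put $Y_A=\int_A\prod_j(p_F/p_0)(X_j)\,d\Pi$. This is $\Pi(A)$ times a product of ratios $\bar p_j(X_j)/p_0(X_j)$, in which $\bar p_j$ is such a mixture and depends only on $X_1,\dots,X_{j-1}$. Successive conditioning gives $\mathrm E\sqrt{Y_A}\le\sqrt{\Pi(A)}\,e^{-n\zeta^2/8}$. Also $\mathrm EY_A\le\Pi(A)$. By Hölder's inequality,

$$\mathrm EY_A^\rho\le\Pi(A)^\rho e^{-(1-\rho)n\zeta^2/4}.$$

On $\Omega$ the posterior mass of $A$ is at most $\min(1,e^yY_A)\le e^yY_A^\rho$. Summing over these cells, we find

$$\mathrm E\,1_\Omega\,\Pi\big(h(p_F,p_0)>\zeta,\ R_H\le1/n\,\big|X_1,\dots,X_n\big)\le\exp\big(y+CH\log n-(1-\rho)n\zeta^2/4\big).$$

This is at most $e^{-y}$ if $n\zeta^2$ is a sufficiently large multiple of $H\log n$. The two choices of $H$ give $\zeta=M\varepsilon\log n$ and $\zeta=M\varepsilon\sqrt{\log n}$. Adding (6.3) and the bound of Lemma 6.2 completes the proof. □

## REFERENCES

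BACH, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.* **18** (21) 1–38.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

BIRGÉ, L. and MASSART, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

BLACKWELL, D. and MACQUEEN, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

BOURGAIN, J., LINDENSTRAUSS, J. and MILMAN, V. (1989). Approximation of zonoids by zonotopes. *Acta Math.* **162** 73–141.

CANALE, A. and DE BLASI, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli* **23** 379–404.

DONNET, S., RIVOIRARD, V., ROUSSEAU, J. and SCRICCIOLO, C. (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. *Bernoulli* **24** 231–256.

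EDMUNDS, D. E. and TRIEBEL, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge Univ. Press.

GAO, F. and VAN DER VAART, A. W. (2016). Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. *Electron. J. Stat.* **10** 608–627.

GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

GHOSAL, S. and VAN DER VAART, A. W. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *Ann. Statist.* **35** 697–723.

GUGUSHVILI, S., VAN DER VAART, A. W. and YAN, D. (2020). Bayesian linear inverse problems in regularity scales. *Ann. Inst. H. Poincaré Probab. Statist.* **56** 2081–2107.

HINRICHS, A., NOVAK, E. and VYBÍRAL, J. (2008). Linear information versus function evaluations for $L_2$-approximation. *J. Approx. Theory* **153** 97–107.

JOHNSON, W. B. and SCHECHTMAN, G. (1989). Sums of independent random variables in rearrangement invariant function spaces. *Ann. Probab.* **17** 789–808.

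KNAPIK, B. T., VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* **39** 2626–2657.

KRIEG, D. and ULLRICH, M. (2021). Function values are enough for $L_2$-approximation. *Found. Comput. Math.* **21** 1141–1151.

KRUIJER, W., ROUSSEAU, J. and VAN DER VAART, A. W. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.* **4** 1225–1257.

LEWIS, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* **63** 207–212.

LOVÁSZ, L., SPENCER, J. and VESZTERGOMBI, K. (1986). Discrepancy of set-systems and matrices. *European J. Combin.* **7** 151–160.

RAY, K. (2013). Bayesian inverse problems with non-conjugate priors. *Electron. J. Stat.* **7** 2516–2549.

REIS, V. and ROTHVOSS, T. (2022). Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.

RITOV, Y., BICKEL, P. J., GAMST, A. C. and KLEIJN, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* **29** 619–639.

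ROBINS, J. M. and RITOV, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16** 285–319.

ROUSSEAU, J. and SCRICCIOLO, C. (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. *Ann. Statist.* **52** 1691–1715.

SETHURAMAN, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4** 639–650.

SHEN, W., TOKDAR, S. T. and GHOSAL, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* **100** 623–640.

SIEGEL, J. W. and XU, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inform. Theory* **68** 3354–3361.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

WALKER, S. G., LIJOI, A. and PRÜNSTER, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *Ann. Statist.* **35** 738–746.

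YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
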